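\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\eps}{\varepsilon}

\title{Which Feature Importance Scores Are Consistent?\\ Data Processing Forces the Shapley Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature importance scores are used to explain individuals and populations, models and data. Harel, Obolski and Gilad-Bachrach showed that axioms proposed separately for these settings contradict each other, and asked which meaningful requirements can hold together. The classical uniqueness theorems for the Shapley value do not settle this, since they apply only after the data have been turned into a cooperative game, and the choice of game is itself in dispute.

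We give an answer from axioms stated on the data distribution, with no value function and no linearity assumption. The two main axioms concern recoding a feature. A recoding that loses nothing about an individual's value must leave that individual's explanation unchanged, and merging two values of a feature must not raise its average importance. We prove that every complete, symmetric score with these properties that ignores constant features averages to the Shapley value of the Bayes risk reduction under a proper loss. Two further conditions determine the local score itself, up to the scale on which probabilities are measured. We also classify the scores that remain without symmetry, and the prediction-based scores that remain without completeness. In the latter class, the dummy property leaves only ablation scores, and immunity to colliders leaves only bivariate scores.
\end{abstract}

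\section{Introduction}

A \emph{feature importance} score divides the credit for an outcome among the features that predict it. The usual construction first chooses a value $\nu(S)$ for every set $S$ of features, and then a rule that combines these values. The bivariate, ablation and Shapley rules in Table~\ref{tab:scores} are examples, and so is marginal contribution importance (MCI)~\cite{catav}. Axioms are usually invoked for the second choice only. Different first choices give different scores, each of which is unique for its own game~\cite{many,janzing,chen}.

Harel, Obolski and Gilad-Bachrach~\cite{harel} arranged the uses of such scores along two axes, \emph{local} versus \emph{global} and \emph{data} versus \emph{model}. They asked that global scores be averages of local ones, and that a perfect model receive the same explanation as its data. They proved that local-global consistency conflicts with the axioms of MCI, and that data-model consistency conflicts with properties of SHAP~\cite{shap}. They left open which requirements are consistent, and what the score of the data-local setting should be.

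\begin{table}[ht]
\centering
\caption{Among prediction-based scores with Properties~\ref{p:recode}--\ref{p:dp}, each classical rule is singled out by the requirement next to it (Theorems~\ref{t:main} and~\ref{t:model}). Here $\nu$ is a Bayes risk reduction. In the first two rows the loss may depend on $i$, and in the second also on the context formed by the other features.}
\label{tab:scores}
\medskip
\begin{tabular}{|l|l|l|}
\hline
\textbf{Name} & \textbf{Global score of feature $i$} & \textbf{Forced by}\\ \hline
Bivariate & $\nu(\{i\})$ & Collider Immunity\\ \hline
Ablation & $\nu(N)-\nu(N\setminus i)$ & Dummy Feature\\ \hline
Shapley & $\sum_{S\subseteq N\setminus i}w_S\,(\nu(S\cup i)-\nu(S))$ & Completeness and Symmetry\\ \hline
\end{tabular}
\end{table}

Several lines of work bear on these questions. For a given game, Shapley~\cite{shapley} and Weber~\cite{weber} characterize values by assuming additivity or linearity. Young~\cite{young} assumes instead that a payoff is monotone in the player's marginal contributions. Sundararajan and Najmi~\cite{many} characterize a score for models directly, assuming linearity and a fixed baseline. Other arguments select a value function once the two-step form is granted~\cite{removing,yeh}. For a single signal, the link between convexity and the value of information is classical~\cite{blackwell,azrieli,frankel}. Shapley values of conditional predictive performance have been proposed many times: as payments for information~\cite{conitzer}, as Shapley effects~\cite{owen}, and as SAGE~\cite{sage}. They also arise as impurity importances of totally randomized trees~\cite{louppe,sutera}, and both \cite{sage} and~\cite{sutera} write them as averages of local scores. Finally, SHAP is known experimentally to be sensitive to the binning of features~\cite{hwang}.

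In this work we prove a converse to these constructions. We start from an arbitrary measurable rule that scores the features of an individual, and we require that its population average not reward the loss of information. This inequality does not mention subsets of features. Together with invariance, completeness and symmetry, it nevertheless produces the two-step form, the conditional value function, a proper loss and the Shapley weights. One formula then covers all four settings (Table~\ref{tab:four}). The resulting scores are known. What is new, to our knowledge, is that there are no others.

\begin{table}[ht]
\centering
\caption{The consistent scores are the Shapley values of these games. The only free choice is the function $g$. The law $\PP_\M$ draws the features from the data and the outcome from the model $\M$.}
\label{tab:four}
\medskip
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Global} & \textbf{Local}\\ \hline
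\textbf{Model} & mean of the local game under $\PP_\M$ & $S\mapsto g\big(\PP_\M(y\mid x_S),\PP_\M(y)\big)$\\ \hline
\textbf{Data} & mean of the local game under $\PP$ & $S\mapsto g\big(\PP(y\mid x_S),\PP(y)\big)$\\ \hline
\end{tabular}
\end{table}

Section~\ref{s:frame} sets up the framework. Section~\ref{s:lg} treats the local-global relation and Section~\ref{s:dm} the data-model relation. Each gives the properties, the theorems and a discussion. Complete proofs are in the Appendix.

There are three contributions. (1) We characterize the Shapley score, globally and locally, with no game given in advance. (2) We classify the scores that remain when symmetry or completeness is dropped. (3) We determine which of them respect dummy features and which are immune to colliders.

\section{Framework}\label{s:frame}

The features are indexed by $N=\{1,\dots,n\}$. A \textbf{data distribution} $\D$ is the law of $(X,Y)$, where $X=(X_1,\dots,X_n)$ and every variable takes finitely many values. The number of values is not bounded in advance. The \textbf{base rate} $p$ is the law of $Y$, the set $\Y$ is its support, and $\Delta^\circ$ is the set of strictly positive probability vectors on $\Y$. For $S\subseteq N$ let
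\[
m_S(x)=\PP(X_S=x_S,\,Y=\cdot\,),\qquad \pi_S(x)=\PP(Y=\cdot\mid X_S=x_S).
\]
We write $X_{-i}$ for $X_{N\setminus i}$, and omit the argument $X$ inside expectations. We call $\D$ \emph{positive} if $\pi_N\in\Delta^\circ$ almost surely. It has \emph{full support} if every combination of values of the individual variables has positive probability.

A \textbf{local score} assigns real numbers $\varphi_i(\D;x,y)$, $i\in N$, to every $\D$ and every $(x,y)$ in its support. We assume throughout that it is Borel in $\D$ when the support is fixed. Following the Importance Consistency property of~\cite{harel}, the \textbf{global score} is
\[
\Phi_i(\D)=\E\,\varphi_i(\D;X,Y).
\]
A local score is \emph{prediction-based} if it is a function of $y$ and $(\pi_S(x))_{S\subseteq N}$. We do not assume this unless we say so.

The \textbf{profile} of $x$ is $m(x)=(m_S(x))_{S\subseteq N}$. To \emph{rescale} it by $t\in(0,\infty)^n$ is to multiply each $m_S$ by $t^S=\prod_{j\in S}t_j$. The \textbf{context} $\kappa_S(x)$ is the family $(m_T(x))_{T\subseteq S}$ up to rescaling. Equivalently, it lists the predictions $\pi_T(x)$ and the ratios $\PP(x_T)/\prod_{j\in T}\PP(x_j)$ for $T\subseteq S$. Finally, the Shapley value of a set function $v$ is
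\[
\Sh_i(v)=\sum_{S\subseteq N\setminus i}w_S\,\big(v(S\cup i)-v(S)\big),\qquad w_S=\frac{|S|!\,(n-|S|-1)!}{n!}.
\]

\section{The Local-Global relation}\label{s:lg}

Suppose that a patient has blood type A. The explanation of her outcome should not depend on whether the database distinguishes type B from type AB. And if the database stops making that distinction, blood type should not become more important for the population. The first expectation is local and the second is global. Because the global score is an average of local ones, together they are very restrictive.

\subsection{Expected properties}

\begin{property}[Recoding Invariance]\label{p:recode}
Let $\D'$ be obtained from $\D$ by applying a possibly randomized map to $X_j$, with randomness independent of $(X,Y)$. Suppose that the new value $x'_j$ can arise from $x_j$ and from no other value. Then $\varphi_i(\D';(x'_j,x_{-j}),y)=\varphi_i(\D;x,y)$ for all $i$.
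\end{property}

This covers renaming values, merging values that the individual does not have, appending noise, and erasing other individuals' entries completely at random. It is a form of the likelihood principle~\cite{birnbaum}, applied to one feature at a time.

\begin{property}[Null Feature]\label{p:null}
If $X_i$ is constant, then $\varphi_i=0$.
\end{property}

\begin{property}[Data Processing]\label{p:dp}
Merging two values of $X_i$ does not increase $\Phi_i$.
\end{property}

Property~\ref{p:dp} concerns only the average score, and only that of the feature being coarsened.

\begin{property}[Completeness]\label{p:complete}
There is a function $\tau$ such that $\sum_i\varphi_i(\D;x,y)=\tau(p,\pi_N(x),y)$.
\end{property}

Thus the total being divided depends only on the base rate, the prediction and the outcome. Its form is left open. We write $U_p(q)=\sum_{y:\,q(y)>0}q(y)\,\tau(p,q,y)$, so that $\sum_i\Phi_i=\E\,U_p(\pi_N)$.

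\begin{property}[Symmetry]\label{p:sym}
Permuting the features permutes their global scores in the same way.
\end{property}

These five properties will determine the global score. We use two more to determine the local score.

\begin{property}[Outcome Invariance]\label{p:out}
Renaming outcomes, or merging outcomes other than $y$, does not change the local scores at $(x,y)$.
\end{property}

\begin{property}[Continuity]\label{p:cont}
The global scores are continuous on the set of distributions with a given base rate on a given finite product space.
\end{property}

\subsection{The local-global characterization}

\begin{theorem}\label{t:main}
(a) If Properties~\ref{p:recode}--\ref{p:sym} hold, then every $U_p$ is convex on $\Delta^\circ$, and for every positive $\D$,
\begin{equation}\label{e:sage}
\Phi_i(\D)=\Sh_i(\nu),\qquad \nu(S)=\E\,U_p(\pi_S)-U_p(p).
\end{equation}
(b) Properties~\ref{p:recode}--\ref{p:cont} hold if and only if, for all $\D$, $x$ and $y$,
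\begin{equation}\label{e:local}
\varphi_i(\D;x,y)=\Sh_i\Big(S\mapsto g\big(\PP(Y=y\mid X_S=x_S),\,p(y)\big)\Big),
\end{equation}
where $g$ is a Borel function such that $q\mapsto\sum_{y:\,q(y)>0}q(y)\,g(q(y),p(y))$ is convex and continuous on the closed simplex for every $p$.
\end{theorem}

A convex function on $\Delta^\circ$ is the negative Bayes risk of a proper loss~\cite{gneiting}. So \eqref{e:sage} is the conditional SAGE value of the Bayes predictor under that loss.

We deduce the theorem from a classification that does not use symmetry. For $i\notin S$ and a function $V(q\mid\kappa)$ of a prediction and a context, define the \emph{gain}
\[
\Gamma_{S,i}[V](\D)=\E\big[V(\pi_{S\cup i}\mid\kappa_S)-V(\pi_S\mid\kappa_S)\big].
\]
Since $\E[\pi_{S\cup i}\mid X_S]=\pi_S$, the gain is nonnegative if $V$ is convex in $q$, and zero if $V$ is affine in $q$. We write $\equiv$ for equality up to an affine function of $q$.

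\begin{theorem}\label{t:class}
Let $\varphi$ satisfy Properties~\ref{p:recode}--\ref{p:dp}, and let it be complete or prediction-based. Fix $p$. There are Borel functions $U_{S,i}(q\mid\kappa)$, convex in $q\in\Delta^\circ$ and unique up to $\equiv$, such that for every positive $\D$ with base rate $p$,
\begin{equation}\label{e:rep}
\Phi_i(\D)=\sum_{S\subseteq N\setminus i}\Gamma_{S,i}[U_{S,i}](\D).
\end{equation}
If $\varphi$ is complete, these functions form a \emph{flow}: for the contexts of any strictly positive profile,
\begin{equation}\label{e:flow}
\sum_{i\in S}U_{S\setminus i,\,i}(\cdot\mid\kappa_{S\setminus i})-\sum_{i\notin S}U_{S,i}(\cdot\mid\kappa_S)\equiv
\begin{cases}-U_p&S=\emptyset,\\ \phantom{-}U_p&S=N,\\ \phantom{-}0&\text{otherwise.}\end{cases}
\end{equation}
Conversely, on positive distributions with base rate $p$, every sum \eqref{e:rep} with Borel convex $U_{S,i}$ is the average of a local score with Properties~\ref{p:recode}--\ref{p:dp}. This score can be chosen complete if the functions form a flow.
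\end{theorem}

\begin{proof}[Proof sketch]
Properties~\ref{p:recode} and~\ref{p:dp} make $\Phi_i$ convex in $\D$ when the law of $(X_{-i},Y)$ is fixed. It is affine along perturbations that preserve all predictions and all the laws of $(X_{-j},Y)$. A convex function that is affine along a family of parallel segments has the same slope on all of them. Two choices of perturbation turn this fact into exact identities for the local score, and M\"obius inversion then gives \eqref{e:rep}. Under Symmetry the flow must split equally at every set $S$, which gives the weights $w_S$. For the local statement, we show that an invariant local quantity whose mean is always zero must vanish. The details are in Appendices~\ref{a:proofs} and~\ref{a:local}.
\end{proof}

\subsection{Discussion of the local-global relation}

Taking $g(q,r)=\log(q/r)$ gives the Shapley value of pointwise mutual information, with $\nu(S)=I(X_S;Y)$. Taking $g(q,r)=q-r$ gives conditional SHAP for the probability of the outcome that occurred, with $\nu(S)$ the decrease in Gini impurity. In every case the global game is the mean of the local games. This is the Value Consistency property of~\cite{harel}, which here is a conclusion.

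The common practice of averaging absolute SHAP values violates Data Processing. Let $X_1$ be uniform on four values with $\PP(Y=1\mid X_1)=0.8,\,0.6,\,0.4,\,0.2$, and let $X_2$ indicate the first two. The conditional SHAP values of $X_1$ for the probability of $Y=1$ are $0.2,\,0,\,0,\,-0.2$. After the two middle values are merged, they are $0.2,\,-0.05,\,0.05,\,-0.2$. Discarding information has raised their mean absolute value by a quarter. Squaring does not repair this.

\begin{corollary}\label{c:abs}
Let $n\ge2$, let $Y$ be binary, and let $\rho$ be Borel with $\rho(0)=0$. If the average of $\rho\big(\Sh_i(S\mapsto\PP(Y=1\mid x_S))\big)$ satisfies Data Processing, then $\rho$ is linear on $(-\frac12,\frac12)$.
\end{corollary}

The flows in Theorem~\ref{t:class} extend Weber's random-order values~\cite{weber}. The order may now adapt to the feature values seen so far, as in a decision tree. Consider fully grown random trees with one branch per value of the split feature. Call such a tree \emph{non-anticipating} if the law of the split feature at the node $X_S=x_S$ depends only on $S$ and $\kappa_S(x)$. The mean decrease of impurity (MDI) of feature $i$ is the expected total impurity decrease at the splits on $i$ along the path of $X$~\cite{louppe}.

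\begin{corollary}\label{c:tree}
Let Properties~\ref{p:recode}--\ref{p:complete} hold, and fix a base rate on two outcomes. There are a measure $\mu$ on $(0,1)$ and non-anticipating random trees $\mathcal T_c$ such that $\Phi_i=\int\mathrm{MDI}_i(\mathcal T_c)\,d\mu(c)$ on positive distributions. The tree $\mathcal T_c$ is scored with the impurity $-\frac12|q(1)-c|$.
\end{corollary}

None of the five properties in Theorem~\ref{t:main}(a) can be dropped (Appendix~\ref{a:indep}). Recoding Invariance is a substantive assumption. It excludes interventional SHAP, whose explanation of one individual can change when categories of other individuals are merged.

\section{The Data-Model relation}\label{s:dm}

A model $\M$ assigns a distribution over outcomes to each input, and a model score is computed from $\M$ and the law of $X$. We now ask what can be required of a score that serves for both models and data.

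\subsection{Expected properties}

\begin{property}[Data-Model Consistency]\label{p:dm}
If $\M$ is the conditional law of $Y$ given $X$, then the model scores equal the data scores.
\end{property}

This extends the property of the same name in~\cite{harel} to probabilistic models. Every model is exact for the law $\PP_\M$ that it generates. So Property~\ref{p:dm} says precisely that the scores of $\M$ are the data scores of $\PP_\M$, and Theorem~\ref{t:main} gives Table~\ref{tab:four}. It also lets us state requirements on models in terms of distributions.

\begin{property}[Dummy Feature]\label{p:dummy}
If $\D$ has full support and $\pi_N(x)$ does not depend on $x_i$, then $\Phi_i(\D)=0$.
\end{property}

This is a global form of the dummy property in~\cite{harel}, and one direction of the minimal axiom of~\cite{reyero}. Full support excludes the duplicated features on which the inconsistency in~\cite{harel} rests.

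\begin{property}[Collider Immunity]\label{p:collider}
If $\D$ has full support and $X_i$ is independent of $Y$, then $\Phi_i(\D)=0$.
\end{property}

This forbids the situation discussed in~\cite{harel}, where earache gains importance for cancer only because both earache and smoking lead people to chew gum. Related requirements appear in~\cite{janssen,wilming}.

\subsection{The data-model characterization}

\begin{theorem}\label{t:model}
Let $n\geq2$ and let $\varphi$ satisfy the hypotheses of Theorem~\ref{t:class}. For each base rate:
\begin{enumerate}
\item[(a)] Dummy Feature holds if and only if $U_{S,i}\equiv0$ whenever $S\ne N\setminus i$.
\item[(b)] Collider Immunity holds if and only if $U_{S,i}\equiv0$ whenever $S\ne\emptyset$.
\item[(c)] Any two of Completeness, Dummy Feature and Collider Immunity force $\Phi=0$ on all positive distributions.
\end{enumerate}
\end{theorem}

Every term of \eqref{e:rep} is nonnegative, so a zero score forces all terms to vanish. The proof, in Appendix~\ref{a:model}, constructs for each unwanted term a full-support distribution that detects it.

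\subsection{Discussion of the data-model relation}

Part (a) leaves only ablation scores and part (b) only bivariate scores, as summarized in Table~\ref{tab:scores}. It is well known that conditional Shapley values can credit a feature that the model ignores~\cite{many,janzing}. Theorem~\ref{t:model} shows that, under Properties~\ref{p:recode}--\ref{p:complete}, no other value function and no nonlinear or asymmetric rule avoids this, unless the global score is zero. The same holds for colliders. A user who accepts Properties~\ref{p:recode}--\ref{p:dp} and wants a prediction-based score must therefore choose one of three goals: dividing a total, finding indispensable features, or finding associated features.

\section{Conclusion}

A small set of requirements on feature importance can hold in all four settings at once, and it determines the score up to the function $g$. In particular, it selects a score for the data-local setting. That score explains why an individual's outcome was predictable from the features, and makes no causal claim.

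Our results concern population quantities and finitely valued variables, and the proofs use the freedom to enlarge the set of values of a feature. We leave open whether an approximate form of Data Processing forces a score to be close to \eqref{e:sage}, and whether Recoding Invariance can be restricted to deterministic maps.

\appendix

\section{Independence of the Properties}\label{a:indep}

Let $n=2$, $v(S)=\|\pi_S-p\|_2^2$, $\nu(S)=\E\,v(S)\in[0,1]$ and $c(a,b)=ab(a-b)/2$. Each score below satisfies Properties~\ref{p:recode}--\ref{p:sym} except the one named, and its average is not of the form \eqref{e:sage}.
\begin{itemize}
\item \emph{Recoding Invariance:} $\varphi_i=\Sh_i(v)+c(\nu(\{i\}),\nu(N\setminus i))$. Data Processing holds because $a/2+c(a,b)$ is nondecreasing in $a$ on $[0,1]^2$.
\item \emph{Null Feature:} $\varphi_i=v(N)/2$.
\item \emph{Data Processing:} $\varphi_i=\Sh_i(v)+c(v(\{i\}),v(N\setminus i))$.
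\item \emph{Completeness:} $\varphi_i=v(\{i\})$.
\item \emph{Symmetry:} $\varphi_1=v(\{1\})$ and $\varphi_2=v(N)-v(\{1\})$.
\end{itemize}
Theorem~\ref{t:class} also needs one of its two alternative hypotheses. The score $\log\frac{\PP(x)}{\PP(x_i)\PP(x_{-i})}$ has Properties~\ref{p:recode}--\ref{p:dp}, but its average can be positive when $Y$ is independent of $X$.

\section{Proofs for the Global Score}\label{a:proofs}

Fix the base rate $p$. We use the standard fact that a Borel solution of Cauchy's equation $F(s+t)=F(s)+F(t)$ on an interval containing $0$ is linear.

\subsection{Profiles and arrays}

This subsection uses only Property~\ref{p:recode} and measurability.

\begin{lemma}\label{l:profile}
The score $\varphi_i(\D;x,y)$ depends only on $y$ and on the profile $m(x)$ up to rescaling.
\end{lemma}

\begin{proof}
Replace each $X_j$ by a bit $B_j$, equal to $1$ when $X_j=x_j$ and an independent coin with success probability $s_j\in(0,1]$ succeeds. By Property~\ref{p:recode}, the scores at $B=(1,\dots,1)$ equal the original scores at $x$. By inclusion-exclusion, the law of $(B,Y)$ is determined by the vectors $\PP(B_j=1\ \forall j\in S,\,Y=\cdot)=s^Sm_S(x)$. If two profiles differ by a rescaling, the two sets of coins can be chosen to make these vectors equal.
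\end{proof}

The next construction realizes many prescribed profiles in a single distribution. Let $Z=Z_1\times\dots\times Z_n$ be finite. An \emph{array} is a family of vectors $a_S(z_S)\in[0,\infty)^\Y$, for $S\subseteq N$ and $z_S\in Z_S$, such that
\begin{itemize}
\item $a_\emptyset=p$, and $a_S(z_S)\neq0$ for $S\ne N$;
\item $\operatorname{supp}a_S(z_S)\subseteq\operatorname{supp}a_T(z_T)$ whenever $T\subseteq S$.
\end{itemize}
The entries need not be marginals of one another. We call the $a_N(z)$ the \emph{top} entries and the others the \emph{lower} entries, and write $a(z)=(a_S(z_S))_S$. Give each feature an extra value $*$, and define $\D_a$ by
\begin{equation}\label{e:real}
\PP(X_T=z_T,\ X_j=*\ \forall j\notin T,\ Y=\cdot)=\sum_{S\supseteq T}(-1)^{|S\setminus T|}\eps^{|S|}\sum_{z_{S\setminus T}}a_S(z_S).
\end{equation}

\begin{lemma}\label{l:real}
For small $\eps>0$, $\D_a$ is a probability distribution with $\PP(X_S=z_S,Y=\cdot)=\eps^{|S|}a_S(z_S)$, and the vector \eqref{e:real} has the same support as $a_T(z_T)$. The map $a\mapsto\D_a$ is affine, so one $\eps$ serves the convex hull of any finite set of arrays. The law of $(X_{-i},Y)$ depends only on the entries $a_S$ with $i\notin S$.
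\end{lemma}

\begin{proof}
The right side of \eqref{e:real} is $\eps^{|T|}(a_T(z_T)+O(\eps))$, and each of its terms vanishes outside the support of $a_T(z_T)$. This gives nonnegativity and the claim on supports. Now sum \eqref{e:real} over $T\supseteq R$ and $z_{T\setminus R}$. The terms with a given $S$ acquire the factor $\sum_{R\subseteq T\subseteq S}(-1)^{|S\setminus T|}$, which is zero unless $S=R$. This gives the marginals, and $R=\emptyset$ shows that the total mass is one. The last claim follows by inclusion-exclusion on $N\setminus i$.
\end{proof}

Taking each $Z_j$ to be a single point shows that every family $m=(m_S)$ of nonzero nonnegative vectors with nested supports and $m_\emptyset=p$ is a rescaled profile. We call all such families profiles, and call $m$ \emph{positive} if all its entries are strictly positive. Let $H_i(q\mid m;y)$ be the local score at the profile with top entry $q$ and the lower entries of $m$. Put
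\[
G_i(q\mid m)=\sum_{y:\,q(y)>0}q(y)\,H_i(q\mid m;y),\qquad G_i(0\mid m)=0 .
\]
Here $q$ need not sum to one. By Lemma~\ref{l:real}, these functions are Borel when the supports of the entries are fixed. Writing $t\cdot m$ for a rescaling, we have
\begin{equation}\label{e:G}
\Phi_i(\D)=\sum_{x:\,\PP(x)>0}G_i(m_N(x)\mid m(x)),\qquad G_i(t^Nq\mid t\cdot m)=t^NG_i(q\mid m).
\end{equation}

Call $\delta:Z\to\R^\Y$ \emph{balanced} if $\sum_{z_j}\delta(z)=0$ for all $j$ and $z_{-j}$. Let $a+\delta$ denote $a$ with $\delta$ added to its top entries.

\begin{lemma}\label{l:bal}
If $\delta$ is balanced and $a$, $a+\delta$ are arrays, then
\[
\Phi_i(\D_{a+\delta})-\Phi_i(\D_a)=\eps^n\sum_{z\in Z}\Big[G_i\big(a_N(z)+\delta(z)\mid a(z)\big)-G_i\big(a_N(z)\mid a(z)\big)\Big].
\]
\end{lemma}

\begin{proof}
Since $\delta$ is balanced, \eqref{e:real} does not change for $T\ne N$. The laws of $(X_S,Y)$ for $S\ne N$ do not change either. So every point containing a $*$ keeps its profile. By \eqref{e:G}, the points of $Z$ contribute the stated sum.
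\end{proof}

\subsection{Convexity and rigidity}

For the rest of Appendix~\ref{a:proofs}, assume the hypotheses of Theorem~\ref{t:class}. All distributions that occur are positive.

\begin{lemma}\label{l:convex}
$\Phi_i$ is convex on the set of distributions with any given law of $(X_{-i},Y)$.
\end{lemma}

\begin{proof}
Let $\D'$ and $\D''$ share this law, and let $0<\theta<1$. Let $\D^*$ draw from $\D'$ with probability $\theta$ and from $\D''$ otherwise, and append to $X_i$ a tag recording the choice. At a point with the first tag, the profile entry is $\theta m'_S$ if $i\in S$ and $m'_S$ otherwise. This is a rescaling of its profile $m'$ in $\D'$, and likewise for the second tag. By Lemma~\ref{l:profile},
\[
\Phi_i(\D^*)=\theta\,\Phi_i(\D')+(1-\theta)\,\Phi_i(\D'').
\]
Erasing the tag is a sequence of merges that turns $\D^*$ into $\theta\D'+(1-\theta)\D''$. Apply Property~\ref{p:dp}.
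\end{proof}

For $z\in\{0,1\}^n$ write $T(z)=\{j:z_j=1\}$ and $\chi(z)=(-1)^{|N\setminus T(z)|}$.

\begin{lemma}\label{l:hom}
For positive $m$, strictly positive $q$ and $t\ge0$, we have $G_i(tq\mid m)=t\,G_i(q\mid m)$.
\end{lemma}

\begin{proof}
For a prediction-based score this is immediate. Suppose that $\varphi$ is complete, and let $F_i(t)=G_i(tq\mid m)$. For $s,t\geq0$, take the array on $\{0,1\}^n$ with lower entries $m_S$ and all top entries $\frac{s+t}2q$. Let $\delta=\chi\,\frac{s-t}2q$. Then $\D_a$ is the midpoint of $\D_{a+\delta}$ and $\D_{a-\delta}$, and the three share the law of $(X_{-i},Y)$ for every $i$. Lemmas~\ref{l:bal} and~\ref{l:convex} give
\[
F_i(s)+F_i(t)\ge2F_i\big(\tfrac{s+t}2\big)\qquad\text{for every }i.
\]
By Completeness, $\sum_iF_i$ is linear, so all these inequalities are equalities. Since $F_i(0)=0$, each $F_i$ is additive. It is Borel, hence linear.
\end{proof}

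The next lemma is the main step. It turns the inequality of Property~\ref{p:dp} into an equality.

\begin{lemma}\label{l:rigid}
Let $a,a'$ be arrays on $Z$ with strictly positive entries, such that $a_S=a'_S$ when $S=N$ or $i\notin S$. Let $\sigma:Z\to\{-1,1\}$ be such that $\sigma a_N$ is balanced. Then
\[
\sum_z\sigma(z)\,G_i(a_N(z)\mid a(z))=\sum_z\sigma(z)\,G_i(a_N(z)\mid a'(z)).
\]
\end{lemma}

\begin{proof}
Let $a^s=(1-s)a+sa'$. Its entries are strictly positive for $s$ in a compact interval $J$ whose interior contains $[0,1]$. Using a single $\eps$, define
\[
f(s,t)=\Phi_i(\D_{a^s+t\sigma a_N}),\qquad s\in J,\quad |t|\le\tfrac12 .
\]
By Lemmas~\ref{l:real} and~\ref{l:convex}, $f$ is jointly convex. By Lemmas~\ref{l:bal} and~\ref{l:hom},
\[
f(s,t)=\alpha(s)+t\beta(s),\qquad \beta(s)=\eps^n\sum_z\sigma(z)\,G_i(a_N(z)\mid a^s(z)),
\]
where $\alpha(s)=f(s,0)$. For each $s\in[0,1]$ choose a subgradient of $f$ at the interior point $(s,0)$. It must have the form $(\gamma_s,\beta(s))$. Let $s<s'$. Evaluating the subgradient inequality from $(s,0)$ at $(s',\pm\frac12)$, and then the one from $(s',0)$ at $(s,0)$, gives
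\[
\tfrac12|\beta(s')-\beta(s)|\le\alpha(s')-\alpha(s)-\gamma_s(s'-s)\le(\gamma_{s'}-\gamma_s)(s'-s).
\]
Summing over a partition of $[0,1]$ into $k$ equal intervals yields $\frac12|\beta(1)-\beta(0)|\le(\gamma_1-\gamma_0)/k$. Let $k\to\infty$.
\end{proof}

Let $\D^T$ be $\D$ with the features outside $T$ replaced by constants. A point with profile $m$ in $\D$ has profile $m^T:=(m_{S\cap T})_S$ in $\D^T$.

\begin{lemma}\label{l:ident}
For positive $m$, as functions of a strictly positive vector $q$:
\begin{enumerate}
\item[(a)] $G_i(q\mid m)-G_i(q\mid m^{N\setminus i})$ is linear;
\item[(b)] $\sum_{T\subseteq N}(-1)^{|N\setminus T|}G_i(q\mid m^T)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call the difference $L(q)$. On $Z=\mathbb Z_3^n$, let $a$ have lower entries $m_S$ and let $a'$ have lower entries $m_{S\setminus i}$. According as $\sum_jz_j$ is $0$, $1$ or $2$ modulo $3$, let the top entry be $q$, $q'$ or $q+q'$, and let $\sigma$ be $1$, $1$ or $-1$. Then $\sigma a_N$ is balanced, and Lemma~\ref{l:rigid} gives $L(q)+L(q')=L(q+q')$. By Lemma~\ref{l:hom}, $L$ is also positively homogeneous. So it is the restriction of a linear function.

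(b) On $Z=\{0,1\}^n$, let all top entries be $q$ and let $\sigma=\chi$. Take the lower entries $a_S(z_S)=m_{S\cap T(z)}$ and $a'_S(z_S)=m_{(S\cap T(z))\setminus i}$. The left side in Lemma~\ref{l:rigid} is the sum in (b). The right side is zero, because $a'(z)$ does not depend on $z_i$.
\end{proof}

The last lemma isolates a single gain. It uses additive secret sharing, a standard device that has also been applied to Shapley importance in~\cite{predict}.

\begin{lemma}\label{l:iso}
Fix $S\subseteq N\setminus i$, the $S$-context $\kappa$ of a positive profile, $q_1,q_2\in\Delta^\circ$ and $0<\theta<1$. There are $c>0$ and positive distributions $\D_+,\D_-$ with the same law of $(X_{-i},Y)$ and with midpoint $\D_0$, such that for every $V$,
\begin{equation}\label{e:iso}
\Gamma_{S,i}[V](\D_\pm)-\Gamma_{S,i}[V](\D_0)=c\big[\theta V(q_1\mid\kappa)+(1-\theta)V(q_2\mid\kappa)-V(\bar q\mid\kappa)\big],
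\end{equation}
where $\bar q=\theta q_1+(1-\theta)q_2$. Under all three distributions, the gains $\Gamma_{T,i}$ with $T\ne S$ vanish, $(X_S,X_i,Y)$ has full support, and $X_i$ is independent of $Y$ if $S\neq\emptyset$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:real} there is a full-support law of $(B,Y)$, with $B=(B_j)_{j\in S}$, in which some point $b$ has context $\kappa$. For small $\eta>0$, the prediction at $b$ equals $(1-\eta)q_0+\eta\bar q$ with $q_0\in\Delta^\circ$. Define $W\in\mathbb Z_3$ as follows. Given $B=b$, it takes the values $0,1,2$ with probabilities $1-\eta$, $\eta\theta$, $\eta(1-\theta)$, and the corresponding laws of $Y$ are $q_0,q_1,q_2$. Given any other value of $B$, it is uniform and independent of $Y$. With independent uniform keys $K_j\in\mathbb Z_3$, put
\[
X_j=(B_j,K_j)\ \ (j\in S),\qquad X_i=\xi W+\sum_{j\in S}K_j,\qquad X_k=(B,W)\ \ (k\notin S\cup i).
\]
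Take $\xi=\pm1$ for $\D_\pm$. Then $\D_0$ corresponds to an independent fair sign $\xi$.

If $T\subsetneq S$, one key is unseen, so $X_i$ is independent of $(X_T,Y)$. If $T\not\subseteq S$, then $\pi_T$ and $\pi_{T\cup i}$ both equal the law of $Y$ given $(B,W)$. In both cases the gain is zero. Observing $(X_S,X_i)$ amounts to observing $B$, the keys and $\xi W$. The keys only rescale profiles, so the context is $\kappa$ when $B=b$. The gains under the three distributions differ only through the event $\{B=b,W\neq0\}$. On this event $\pi_{S\cup i}$ equals $q_W$ under $\D_\pm$ and $\bar q$ under $\D_0$. This gives \eqref{e:iso} with $c=\eta\,\PP(B=b)$. Full support holds because $\xi W$ can take each of its three values, whatever $B$, the keys and $Y$ are.
\end{proof}

\subsection{Theorem~\ref{t:class}}

\begin{proof}
\emph{Representation.} For nonempty $R\subseteq N$, keeping the features outside $R$ constant defines a score on the feature set $R$. It satisfies the hypotheses of the theorem, with the same $\tau$ in the complete case by Property~\ref{p:null}. Let $G_i^R$, $i\in R$, be its functions $G_i$. They use only the entries $m_S$ with $S\subsetneq R$. By Lemma~\ref{l:ident}(a), there are vectors $\lambda(m^T)$, $T\subseteq R$, with
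\[
G^R_i(q\mid m^T)=G^R_i(q\mid m^{T\setminus i})+\langle\lambda(m^T),q\rangle .
\]
Take the alternating sum over $T\subseteq R$. The left side gives zero by Lemma~\ref{l:ident}(b), and the first terms on the right cancel in pairs. Hence $\sum_{T\subseteq R}(-1)^{|R\setminus T|}\lambda(m^T)=0$.

Now let $m=m(X)$. By \eqref{e:G} and Lemma~\ref{l:hom}, $\Phi_i(\D^T)=\E\,G_i^R(\pi_T\mid m^T)$. Since $m^T$ is a function of $X_T$ and $\E[\pi_N\mid X_T]=\pi_T$,
\[
\Phi_i(\D^T)=\E\,G_i^R(\pi_T\mid m^{T\setminus i})+\E\,\langle\lambda(m^T),\pi_N\rangle .
\]
The last term disappears from the alternating sum over $T$. Pairing $T=S\cup i$ with $T=S$, we obtain
\begin{equation}\label{e:div}
\sum_{T\subseteq R}(-1)^{|R\setminus T|}\Phi_i(\D^T)=\sum_{S\subseteq R\setminus i}(-1)^{|R\setminus S|-1}\,\E\big[G_i^R(\pi_{S\cup i}\mid m^S)-G_i^R(\pi_S\mid m^S)\big].
\end{equation}
If $i\notin R$, the left side is zero by Property~\ref{p:null}. By M\"obius inversion, the left sides sum to $\Phi_i(\D)$ over all $R\subseteq N$. This proves \eqref{e:rep} with
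\begin{equation}\label{e:U}
U_{S,i}(q\mid\kappa_S)=\sum_{R\supseteq S\cup i}(-1)^{|R\setminus S|-1}G_i^R(q\mid m^S).
\end{equation}
By \eqref{e:G} and Lemma~\ref{l:hom}, the right side is unchanged when $m$ is rescaled. So it does depend on $m$ only through $\kappa_S$.

\emph{Convexity and uniqueness.} For the distributions of Lemma~\ref{l:iso}, Lemma~\ref{l:convex} gives $\Phi_i(\D_0)\le\frac12(\Phi_i(\D_+)+\Phi_i(\D_-))$. By \eqref{e:rep} and \eqref{e:iso}, this is the convexity inequality for $U_{S,i}(\cdot\mid\kappa)$. For the difference of two representations, the bracket in \eqref{e:iso} is always zero, so the difference is affine.

\emph{Flow.} By \eqref{e:U}, the left side of \eqref{e:flow} equals
\[
\sum_{R\supseteq S,\ R\neq\emptyset}(-1)^{|R\setminus S|}\sum_{i\in R}G_i^R(\cdot\mid m^{S\setminus i}).
\]
By Lemma~\ref{l:ident}(a), we may replace $m^{S\setminus i}$ by $m^S$ up to $\equiv$. By Completeness, the inner sum then equals $U_p$ on $\Delta^\circ$. The signs sum to $-1$ if $S=\emptyset$, to $1$ if $S=N$, and to $0$ otherwise.

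\emph{Converse.} Define $\varphi_i=\sum_{S\subseteq N\setminus i}[U_{S,i}(\pi_{S\cup i}\mid\kappa_S)-U_{S,i}(\pi_S\mid\kappa_S)]$. A recoding as in Property~\ref{p:recode} rescales the profile, so it preserves $\varphi_i$. Property~\ref{p:null} is clear. Merging values of $X_i$ preserves $\kappa_S$ and $\pi_S$, and replaces $\pi_{S\cup i}$ by its conditional expectation given $X_S$ and the merged feature. Jensen's inequality gives Property~\ref{p:dp}. For a flow, subtract from each function, including $U_p$, the affine function that agrees with it at $|\Y|$ fixed affinely independent points of $\Delta^\circ$. This preserves $\Phi$ and makes \eqref{e:flow} an equality. Then $\sum_i\varphi_i$ telescopes to $U_p(\pi_N)-U_p(p)$.
\end{proof}

\subsection{Theorem~\ref{t:main}(a) and the corollaries}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
By Symmetry, $\Phi_j(\D)$ equals $\Phi_i$ evaluated on $\D$ with features $i$ and $j$ exchanged. This gives a second representation \eqref{e:rep} of $\Phi_j$. For $S$ containing neither feature, its term at $S$ is $\Gamma_{S,j}[U_{S,i}]$. Uniqueness gives $U_{S,i}\equiv U_{S,j}$.

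Now \eqref{e:flow} yields $U_{\emptyset,i}\equiv U_p/n$, so $U_p$ is convex. By induction on $s=|S|$,
\[
(n-s)\,U_{S,i}\equiv s\cdot\frac{(s-1)!\,(n-s)!}{n!}\,U_p\qquad(1\le s<n).
\]
Thus $U_{S,i}\equiv w_SU_p$, and \eqref{e:rep} becomes \eqref{e:sage}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:abs}]
The score is prediction-based and has Properties~\ref{p:recode}--\ref{p:dp}. Keep all but two features constant, and apply Lemma~\ref{l:ident}(b) with $i=1$ and $q=p=(\frac12,\frac12)$. Put $u=\frac12(\pi_{\{1\}}(1)-\frac12)$ and $v=\frac12(\frac12-\pi_{\{2\}}(1))$. The identity reads $\rho(u+v)=\rho(u)+\rho(v)$, and $u,v$ are arbitrary in $(-\frac14,\frac14)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:tree}]
Identify $q$ with $q(1)\in(0,1)$. The second derivative of a convex $V$ is a measure $V''$. The Jensen gap of $V$ for a finitely valued random variable in $(0,1)$ is the integral, against $dV''(c)$, of the Jensen gap of $\frac12|q-c|$.

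Let $\mu=U_p''$. By \eqref{e:flow}, the functions $U_{S,i}$ with $|S|$ fixed sum to $U_p$ up to $\equiv$. So each $U''_{S,i}(\cdot\mid\kappa)$ has a density $u_{S,i}(c\mid\kappa)$ with respect to $\mu$. At the node $X_S=x_S$, let $\mathcal T_c$ split on $i\notin S$ with probability proportional to $u_{S,i}(c\mid\kappa_S(x))$, or uniformly if all these vanish. A given $\D$ has finitely many contexts. Hence, for $\mu$-almost every $c$ and every $x$, the densities form a unit flow from $\emptyset$ to $N$. By induction on $|S|$, the path of $x$ passes from $S$ to $S\cup i$ with probability $u_{S,i}(c\mid\kappa_S(x))$. Substituting in \eqref{e:rep} gives the claim.
\end{proof}

\subsection{Theorem~\ref{t:model}}\label{a:model}

\begin{proof}
The ``if'' directions of (a) and (b) hold because $\pi_N=\pi_{N\setminus i}$ for a dummy feature, and $\pi_{\{i\}}=p$ for a feature independent of $Y$. For the other directions, recall that the terms of \eqref{e:rep} are nonnegative, and note that $\Gamma_{S,i}$ depends only on the law $Q$ of $(X_S,X_i,Y)$. Let $Q$ be this law under $\D_+$ or $\D_0$ of Lemma~\ref{l:iso}. It suffices to extend $Q$ to a distribution with $\Phi_i=0$, since \eqref{e:iso} then shows that $U_{S,i}$ is affine.

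(a) Let $S\ne N\setminus i$ and choose $k\notin S\cup i$. Draw $(X_S,Y)$ from $Q$. Let $X_k=Y$ with probability $1-\zeta$, and let $X_k$ be uniform on $\Y$ otherwise. Draw $X_i$ given $(X_S,X_k)=(x_S,y')$ from
\[
L(x_i\mid x_S,y')=\frac1{1-\zeta}\Big(Q(x_i\mid x_S,y')-\frac{\zeta}{|\Y|}\sum_{y\in\Y}Q(x_i\mid x_S,y)\Big).
\]
For small $\zeta>0$ this is a strictly positive probability vector. Keep the remaining features constant. Averaging over $X_k$ shows that $(X_S,X_i,Y)$ has law $Q$. The distribution has full support, and $X_i$ is independent of $Y$ given $X_{-i}$. So Property~\ref{p:dummy} gives $\Phi_i=0$.

(b) Let $S\ne\emptyset$. Extend $Q$ by constant features and apply Property~\ref{p:collider}.

(c) Since $n\ge2$, the conditions in (a) and (b) together make every term of \eqref{e:rep} zero. Under Completeness, \eqref{e:flow} at $S=\emptyset$ in case (a), or at $S=N$ in case (b), shows that $U_p$ is affine. Then $\sum_i\Phi_i=U_p(p)$, which is zero by Property~\ref{p:null}. Every $\Phi_i$ is nonnegative, so all vanish.
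\end{proof}

\section{From the Global Score to the Local Score}\label{a:local}

Here distributions need not be positive, and all base rates are allowed.

\begin{lemma}\label{l:zero}
Let $h(\D;x,y)$ be real-valued, Borel for each fixed support, and invariant as in Properties~\ref{p:recode} and~\ref{p:out}. Suppose that $\E\,h(\D;X,Y)=0$ for every $\D$, and that $h=0$ when all features are constant. Then $h=0$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being assumed. Fix $\D,x,y$ and rename $y$ as $1$. If there are other outcomes, merge them, and split the result into outcomes $2$ and $3$ by a fair coin. By Property~\ref{p:out} this does not change $h(\D;x,y)$. Define $H$ and $G$ for $h$ as in Appendix~\ref{a:proofs}. Lemmas~\ref{l:profile}--\ref{l:bal} apply to them.

Let $m$ be any of the profiles $m(x)^T$, $T\subseteq N$, and let $A$ be the intersection of the supports of its lower entries. Then $A=\{1\}$ or $A=\{1,2,3\}$. For nonnegative $q,q'$ supported in $A$, apply Lemma~\ref{l:bal} on $\{0,1\}^n$ with lower entries $m_S$, top entries $\frac12(q+q')$ and $\delta=\frac12\chi\,(q-q')$. Both means are zero, so
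\[
G(q\mid m)+G(q'\mid m)=2\,G\big(\tfrac12(q+q')\mid m\big).
\]
As $G(0\mid m)=0$, the function $G(\cdot\mid m)$ is additive. It is Borel on each coordinate axis, and therefore $G(q\mid m)=\sum_{k\in A}\lambda_k(m)\,q(k)$.

We claim that $H(q\mid m;1)=\lambda_1(m)$ whenever $q(1)>0$. This is immediate if $A=\{1\}$. Otherwise fix the total mass $c$ of $q$. By Property~\ref{p:out} and Lemma~\ref{l:profile}, $H(q\mid m;k)$ then depends on $q$ only through $t=q(k)$. Put $F_k(t)=t\,(H(q\mid m;k)-\lambda_k(m))$ and $F_k(0)=0$. Then
\[
F_1(t_1)+F_2(t_2)+F_3(t_3)=0\qquad\text{whenever }t_1+t_2+t_3=c,\ t_k\geq 0.
\]
Taking $t_2=0$, and then $t_1=0$, gives $F_1(t)=-F_3(c-t)=F_2(t)$. So $F_1$ is additive on $[0,c]$, and $F_1(c)=0$. Being Borel, it is zero. This proves the claim.

Finally, let $m=m(x)$. Take the array $a_S(z_S)=m_{S\cap T(z)}$ for all $S\subseteq N$, so that $a(z)=m^{T(z)}$. Let $\delta=t\chi e_1$, where $e_1$ is the unit vector of outcome $1$ and $0<t<m_N(1)$. Lemma~\ref{l:bal} gives
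\[
\sum_{T\subseteq N}(-1)^{|N\setminus T|}\lambda_1(m^T)=0.
\]
By the claim, $\lambda_1(m^T)$ is the value of $h$ in $\D^T$ at the image of $(x,y)$. For $T\ne N$ this is zero by the induction hypothesis, applied to the feature set $T$. Hence $h(\D;x,y)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(b)]
Assume Properties~\ref{p:recode}--\ref{p:cont}. By Property~\ref{p:out}, $\tau(p,q,y)=g(q(y),p(y))$ for some function $g$. It is Borel because the $H_i$ are.

By part (a), $U_p$ is convex and hence continuous on $\Delta^\circ$. Fix $0<\theta<\min_yp(y)$. For $q$ in the closed simplex, let $X_1$ be a bit with $\PP(X_1=1,Y=\cdot)=\theta q$, and let the other features be constant. Then
\[
\sum_i\Phi_i=\theta\,U_p(q)+(1-\theta)\,U_p\Big(\frac{p-\theta q}{1-\theta}\Big).
\]
The left side is continuous in $q$ by Property~\ref{p:cont}, and the last argument lies in $\Delta^\circ$. So $U_p$ is continuous, and hence convex, on the closed simplex. It follows that $\nu(S)$ is continuous in $\D$. Every $\D$ is a limit of positive distributions with the same base rate, obtained by redrawing $Y$ from $p$ with a small probability. Therefore \eqref{e:sage} holds for all $\D$.

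Let $\psi_i$ be the right side of \eqref{e:local}. Conditioning on $X_S$ gives $\E\,g(\pi_S(X)(Y),p(Y))=\E\,U_p(\pi_S)$, so $\E\,\psi_i=\Phi_i$ for all $\D$. The score $\psi$ is Borel and has Properties~\ref{p:recode}, \ref{p:null} and~\ref{p:out}. Lemma~\ref{l:zero}, applied to $h=\varphi_i-\psi_i$, gives \eqref{e:local}.

Conversely, \eqref{e:local} plainly has Properties~\ref{p:recode}, \ref{p:null}, \ref{p:sym} and~\ref{p:out}. It is complete because the Shapley values of a game $v$ sum to $v(N)-v(\emptyset)$. Its average is \eqref{e:sage}, so Property~\ref{p:dp} follows from Jensen's inequality and Property~\ref{p:cont} from the continuity of $U_p$.
\end{proof}

\end{document}
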